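\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[round]{natbib}
\usepackage[sf,bf]{titlesec}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\title{\textbf{\textsf{Scale-Insensitive Likelihood Ratio Tests for Neural Networks:\\ The Exact Price of Unbounded Weights}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the leading term of the likelihood ratio statistic in Gaussian regression with neural networks whose weights are unconstrained. The statistic has been known since 2003 to grow like $\log n$, with an unknown constant. We show that it equals $2\kappa\log n+O_P(\log\log n)$ and compute $\kappa$ in two settings. First, for fully connected ReLU networks of any depth fitted to a constant signal, $\kappa$ counts every weight entering a hidden layer once, except that weights entering the last hidden layer count one third. This holds for at least three inputs, inner widths of at least seven, and a last width divisible by three. Second, for one hidden layer of $H$ sigmoids on $d$ inputs, and any true network of minimal width $H_\star$, $\kappa=d\lfloor(H-H_\star)/2\rfloor$. These formulas give the null behavior of the statistic for the significance of an input, a sharp detection boundary, and critical values that need no bound on the weights. They also show that BIC is consistent for one-layer sigmoid networks but prefers a deep ReLU network to the true model on pure noise.
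\end{abstract}

\section{Introduction}

A natural way to decide whether an input matters is to fit a model with and without it and compare the residual sums of squares. In a regular model, Wilks' theorem calibrates this comparison by one chi-square degree of freedom per deleted parameter. Neural networks are not regular, and they are commonly trained with no bound on their weights. We ask what replaces the count of degrees of freedom in that case.

Significance tests for networks began with the gradient statistic of \citet{HG} for one sigmoid layer, which \citet{FFL} extended to several layers. Related procedures include a sieve quasi-likelihood ratio test \citep{SJSL}, smoothed derivatives \citep{FWZ} and sample splitting \citep{LKSS}. For estimation, \citet{FLM} removed weight constraints by bounding the network output and using the pseudo-dimension. \citet{Fal} proposed to carry this scale-insensitive approach over to testing, keeping only a second moment bound on the network. That proposal is our starting point. We do not use its results, and Remark~\ref{rem:local} shows that its local complexity bound needs correction.

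The closest earlier results concern unidentifiable models. On a compact parameter set, the likelihood ratio of a one-layer network converges to the supremum of a squared Gaussian process \citep{Ryn10}, and penalized likelihood selects the width consistently \citep{Ryn08}. Without compactness, \citet{Fuk} proved a lower bound of order $\log n$ when two sigmoid units are redundant; see also \citet{HF}. Pseudo-dimension bounds give an upper bound of the same order in $n$. For $W$ parameters, its constant is of order $WL\log W$ for ReLU networks of depth $L$ \citep{BHLM}, and $W^2H^2$ for $H$ sigmoids \citep{KM}. To our knowledge the true constant was not known in either case.

We make three contributions. First, for ReLU networks with $d$ inputs and hidden widths $H_1,\dots,H_L$, we show that the statistic under a constant signal is $2\kappa\log n+O_P(\log\log n)$, where
\[
\kappa=dH_1+H_1H_2+\dots+H_{L-2}H_{L-1}+\tfrac13H_{L-1}H_L .
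\]
Deleting an input from a deep network therefore changes the statistic by $2\log n$ per deleted weight. Second, we find the constant in Fukumizu's problem for every input dimension, every width and every true network. Third, we derive the consequences for calibration, detection and model selection.

The lower bounds follow Fukumizu's idea of using spare units to build spikes. The new ingredient is that the zero set of one suitably chosen ReLU network determines all its parameters to first order, up to scaling. The upper bounds are harder, because unbounded weights permit arbitrary cancellation. We prove that a layer can concentrate away from the boundary only where three ReLU units, or two sigmoids, nearly coincide. An entropy inequality then converts this threefold coincidence into the factor $1/3$.

Section~\ref{sec:frame} sets out the framework and two geometric propositions. Section~\ref{sec:inf} states the main theorems, and Section~\ref{sec:con} concludes. The appendices contain the proofs, the supporting lemmas and the published results that we use.

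\section{Scale-Insensitive Framework and Preliminaries}\label{sec:frame}

\subsection{Regression Framework}

We observe $Y_i=f_\star(X_i)+\varepsilon_i$ for $i=1,\dots,n$.

\begin{assumption}[Data Generation]\label{as}\leavevmode
\begin{enumerate}[label=\alph*.]
\item The $X_i$ are i.i.d.\ on $\X=[-1,1]^d$, with a density bounded above and away from zero.
\item The $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the $X_i$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout, and the architecture is fixed as $n\to\infty$. We identify a function with its vector of sample values, so that $\|g\|^2=\sum_ig(X_i)^2$. The volume of a set $B$ is $|B|$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the architecture and the density bounds.

\subsection{Neural Network Architecture}

\begin{definition}[Neural Network Classes]
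For $\bH=(H_1,\dots,H_L)$ and $H_0=d$, the class $\F(\bH)$ consists of all functions
\[
A_{L+1}\circ(\cdot)_+\circ A_L\circ\dots\circ(\cdot)_+\circ A_1,
\]
where $A_l:\R^{H_{l-1}}\to\R^{H_l}$ and $A_{L+1}:\R^{H_L}\to\R$ are arbitrary affine maps. The class $\mathcal S(H)$ consists of all functions $c_0+\sum_{k=1}^Hc_k\psi(\ell_k)$, where $\psi(t)=1/(1+e^{-t})$, the $c_k$ are real and the $\ell_k$ are affine. Networks of width zero are constants.
\end{definition}

Using $\tanh$ in place of $\psi$ gives the same class. We call $\bH$ \emph{admissible} if $L=1$, or if $d\ge3$, $H_1,\dots,H_{L-1}\ge7$ and $H_L\ge3$. Put
\begin{equation}\label{eq:kappa}
D=\sum_{l=1}^{L-1}H_{l-1}H_l,\qquad
\kappa(\bH)=D+H_{L-1}\Big\lfloor\frac{H_L}3\Big\rfloor,\qquad
\bar\kappa(\bH)=D+\frac{H_{L-1}H_L}3 .
\end{equation}

\subsection{Hypothesis Testing Framework}

For a class $\F$ containing $f_\star$, twice the log likelihood ratio against the truth is
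\[
\Lambda_n(\F)=\sigma^{-2}\Big(\|Y-f_\star\|^2-\inf_{f\in\F}\|Y-f\|^2\Big).
\]
Following \citet{HG}, we call input $j$ insignificant under the hypothesis
\[
\mathbb H_0:\ \E\big[(\partial_jf_\star(X))^2\big]=0 .
\]
Equivalently, $f_\star$ belongs to the subclass $\F_{-j}$ in which all weights leaving input $j$ vanish. The likelihood ratio statistic for this hypothesis is
\[
T_j=\sigma^{-2}\Big(\inf_{f\in\F_{-j}}\|Y-f\|^2-\inf_{f\in\F}\|Y-f\|^2\Big).
\]
Both statistics are controlled by the scale-insensitive complexity
\[
Z_n(\F)=\sup_{f\in\F,\ \|f-f_\star\|>0}\frac{|\langle\varepsilon,f-f_\star\rangle|}{\sigma\|f-f_\star\|}.
\]
Indeed, with $g=f-f_\star$,
\begin{equation}\label{eq:gain}
\|Y-f_\star\|^2-\|Y-f\|^2=2\langle\varepsilon,g\rangle-\|g\|^2\le2\sigma Z_n\|g\|-\|g\|^2,
\end{equation}
so that $\Lambda_n\le Z_n^2$.

\subsection{Geometric Conditions and Technical Properties}

Let $P$ be a convex body, $x\in P$, and $\ell$ a nonconstant affine function. Define
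\[
v_P(x)=\min\{|P\cap B|:B\ni x\text{ is a closed half-space}\},\qquad
V_{P,\ell}(x)=\big|\{y\in P:|\ell(y)|\le|\ell(x)|\}\big| .
\]
These volumes measure how close $x$ is to the boundary of $P$ and to the hyperplane $\ell=0$. The first proposition lifts an inequality on segments to any dimension.

\begin{proposition}[Spreading of Large Values]\label{prop:spread}
Let $g=\sum_{k=1}^Mg_k(\ell_k)$ on a convex body $P\subset\R^d$, with continuous $g_k$ and nonconstant affine $\ell_k$. Let $M'$ of the indices be marked, and let $\nu\ge2$ and $c_0>0$. Suppose that on every segment in $P$ on which fewer than $\nu$ marked $\ell_k$ have an isolated zero, we have $|g|\ge c_0|g(\text{midpoint})|$ on a fraction at least $c_0$ of the segment.

Then there are $c=c(d,M,c_0)>0$ and a set $\mathcal R$ of at most $\lfloor M'/\nu\rfloor$ marked indices with the following property. For each interior point $x$, the set $E_x=\{y\in P:|g(y)|\ge c|g(x)|\}$ satisfies either $|E_x|\ge c\,v_P(x)$, or both of:
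\begin{enumerate}[label=\alph*.]
\item $|E_x|\ge c\,V_{P,\ell_k}(x)$ for at least $\nu$ marked indices $k$;
\item $|E_x|\ge c\,V_{P,\ell_k}(x)$ for some $k\in\mathcal R$.
\end{enumerate}
\end{proposition}

The hypothesis holds with $\nu=3$ for ReLU units and $\nu=2$ for sigmoids, whatever the weights (Lemmas~\ref{lem:relu} and~\ref{lem:sig}). The second proposition goes in the opposite direction.

\begin{proposition}[Isolation of Sample Points]\label{prop:iso}
Let $\bH$ be admissible. There are $\kappa(\bH)$ disjoint balls in $\X$, not depending on $n$, such that the following holds almost surely. For every choice of one sample point in each ball, some $\varphi\in\F(\bH)$ equals one at the chosen points and zero at all other sample points. Moreover, $\int_\X\varphi^2$ can be made arbitrarily small. The same holds for $\mathcal S(H)$ with $d\lfloor H/2\rfloor$ balls, up to an arbitrarily small error in the sample values.
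\end{proposition}

\section{Inference for Networks with Unbounded Weights}\label{sec:inf}

\subsection{Likelihood Ratio of Deep ReLU Networks}

\begin{theorem}[Deep ReLU Networks]\label{thm:relu}
Let $f_\star\in\F=\F(\bH)$.
\begin{enumerate}[label=\alph*.]
\item With probability at least $1-C/\log n$,
\[
\Lambda_n\le Z_n^2\le2\bar\kappa(\bH)\log n+C\log\log n .
\]
If $L=1$ and $f_\star$ is constant, $\bar\kappa$ may be replaced by $\kappa$.
\item If $f_\star\in\F(\bH^\star)$ and $\bH-\bH^\star$ is admissible, then with probability tending to one,
\[
\Lambda_n\ge2\kappa(\bH-\bH^\star)(\log n-\log\log n).
\]
\item If $f_\star$ is constant, $\bH$ is admissible, and either $L=1$ or $3$ divides $H_L$, then
\[
\Lambda_n=2\kappa(\bH)\log n+O_P(\log\log n).
\]
\end{enumerate}
\end{theorem}

Part a holds for every architecture and is uniform in $f_\star$. For a fixed true network, the ratio of the constants in parts a and b tends to one as all widths grow. Thus, in wide networks, the leading term is nearly free of the nuisance function.

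\begin{remark}[Moment Bounds and Local Complexity]\label{rem:local}
Proposition~\ref{prop:iso} shows that our bounds on $\Lambda_n$ are unchanged under the constraint $\E f(X)^2\le M$, provided $\E f_\star(X)^2<M$. It also shows that an $L^2$ ball around a constant contains spikes of arbitrary height at sample points. Its Rademacher complexity is therefore infinite, rather than $O(\sqrt{r/n})$ as stated in \citet{Fal}. With localization in the empirical norm, the setting of part c gives the exact replacement
\[
\sup_{f\in\F,\ \|f\|^2\le nr}\frac1n\langle\varepsilon,f\rangle
=\sigma\sqrt{\frac{2\kappa r\log n}{n}}\,(1+o_P(1)),
\]
because $\F$ is closed under scalar multiplication.
\end{remark}

\subsection{Likelihood Ratio of Sigmoid Networks}

\begin{theorem}[One Sigmoid Layer]\label{thm:sig}
Let $d\ge1$ and $f_\star\in\mathcal S(H)$, and let $H_\star$ be the least width that represents $f_\star$. Then
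\[
\Lambda_n(\mathcal S(H))=2d\Big\lfloor\frac{H-H_\star}2\Big\rfloor\log n+O_P(\log\log n).
\]
\end{theorem}

The constant does not depend on the design density or on the values of the true weights. Each pair of redundant units absorbs $d$ of the largest errors, and no use of cancellation does better. A single redundant unit contributes only $O_P(\log\log n)$.

\subsection{Asymptotic Behavior of Test Statistics}

\begin{theorem}[Significance of an Input]\label{thm:test}
Under $\mathbb H_0$ we have $T_j=2q\log n+O_P(\log\log n)$ in the following cases:
\begin{enumerate}[label=\alph*.]
\item $q=H_1$, for admissible $\F(\bH)$ with $L\ge2$, $d\ge4$, $3\mid H_L$ and constant $f_\star$;
\item $q=\lfloor H_1/3\rfloor$, for $\F(\bH)$ with $L=1$, $d\ge2$ and constant $f_\star$;
\item $q=\lfloor(H-H_\star)/2\rfloor$, for $\mathcal S(H)$ with $d\ge2$ and every $f_\star$ in the null.
\end{enumerate}
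\end{theorem}

Whenever $q>0$, a chi-square calibration rejects a true null with probability tending to one. For the architecture of \citet{HG}, the critical value $2\lfloor H/2\rfloor\log n+\sqrt{\log n}$ has vanishing type I error at every null. Its leading constant cannot be lowered.

\begin{theorem}[Calibration and Detection Boundary]\label{thm:power}
Let $f_\star\in\F=\F(\bH)$ and $c_n=2\bar\kappa(\bH)\log n+\sqrt{\log n}$.
\begin{enumerate}[label=\alph*.]
\item The test that rejects when $T_j>c_n$ has type I error $O(1/\log n)$. The probability that it accepts while $\inf_{f\in\F_{-j}}\|f-f_\star\|^2\ge6\sigma^2c_n$ is also $O(1/\log n)$. Both bounds are uniform in $f_\star$.
\item Let $\bH$ be admissible with $3\mid H_L$. Conditionally on the design, consider testing $f_\star=0$ against all $f_\star\in\F$ with $\|f_\star\|^2\ge2\gamma\kappa(\bH)\sigma^2\log n$. If $\gamma>1$, the likelihood ratio test with critical value $c_n$ has vanishing errors. If $0<\gamma<1$, the minimax sum of the two error probabilities tends to one. Both limits hold in probability over the design.
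\end{enumerate}
\end{theorem}

Part b shows that $\kappa$ is a property of the network class, and that no other test avoids it.

\subsection{Implications for Model Selection}

BIC minimizes $\sigma^{-2}\inf_f\|Y-f\|^2+W\log n$, where $W$ counts all weights and biases.

\begin{corollary}[BIC and Depth]\label{cor:bic}
The following hold with probability tending to one.
\begin{enumerate}[label=\alph*.]
\item Among $\mathcal S(0),\dots,\mathcal S(H_{\max})$, with $H_\star\le H_{\max}$, BIC selects $\mathcal S(H_\star)$.
\item Let $f_\star$ be constant, $d\ge3$ and $L\ge3$, and let all widths equal a multiple $H\ge9$ of three. Then BIC prefers $\F(\bH)$ to the constant model.
\end{enumerate}
\end{corollary}

For example, take ten inputs and three hidden layers of width $30$. Relative to the constant model, the network asymptotically gains $3000\log n$ on pure noise and is charged $2220\log n$.

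\section{Conclusion}\label{sec:con}

With unbounded weights, the likelihood ratio of a network counts how many observations the network can isolate, and each isolated observation is worth $2\log n$. We computed this number for ReLU networks of any depth and for one layer of sigmoids. Weights below the last hidden layer are fully available for overfitting, which explains why depth changes the behavior of BIC.

The results have limits. They concern global least squares fits, fixed architectures and Gaussian errors, and they do not identify a limit law at the scale $O_P(1)$. For deep networks with a nonconstant signal, or with a last width not divisible by three, we have only the two-sided bounds of Theorem~\ref{thm:relu}. Deep networks with smooth activations remain open.

\appendix

\bigskip\noindent In the proofs we take $\sigma=1$ and $n$ large. The labels (K1)--(K6) refer to Appendix~\ref{app:key}.

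\section{Proof of Proposition \ref{prop:spread} (Spreading of Large Values)}

We first spread a large value along a hyperplane and then thicken that hyperplane. Write $V_k=V_{P,\ell_k}$ and fix an interior point $x$.

\step{Step 1: Spreading along a hyperplane.}
We use the classical fact that differences along level sets annihilate ridge functions; see \citet{DS}. Let $y_1,\dots,y_M$ be independent, with $y_k$ uniform on $P\cap\{\ell_k=\ell_k(x)\}$. For $S\subset\{1,\dots,M\}$ put
\[
z_S=x+\frac1M\sum_{k\in S}(y_k-x)\in P .
\]
The value $\ell_k(z_S)$ does not depend on whether $k\in S$. Hence $\sum_S(-1)^{|S|}g(z_S)=0$. Since $z_\emptyset=x$, there is a fixed nonempty $S$ such that $z=z_S$ satisfies
\begin{equation}\label{eq:big}
\mathbb P\big(|g(z)|\ge2^{-M}|g(x)|\big)\ge2^{-M}.
\end{equation}

\step{Step 2: A transversal direction.}
Pick $k_0\in S$. Let $\ell$ be a multiple of $\ell_{k_0}-\ell_{k_0}(x)$ with $\max_P\ell=1\le-\min_P\ell$, and let $Q=P\cap\{\ell=0\}$. A segment from a minimizer to a maximizer of $\ell$ meets $Q$ at a point $y_0$. Write the maximizer as $y_0+e$. Then $y_0\pm e\in P$. For $y\in P$ and $t=\ell(y)$, convexity gives
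\begin{equation}\label{eq:proj}
\frac{y+|t|y_0-te}{1+|t|}\in Q .
\end{equation}
So the section of $P$ at level $t$ lies in a translate of $(1+|t|)Q$. Put $A=|Q+[0,1]e|$ and $U(t)=|P\cap\{|\ell|\le t\}|$. Then
\begin{equation}\label{eq:U}
U(t)\le2^dtA\quad(t\le1),\qquad U(\lambda t)\le\lambda^dU(t)\quad(\lambda\ge1),\qquad v_P(x)\le2^dA .
\end{equation}
The second bound follows by contracting toward $x$. The third follows from $P\cap\{\ell\ge0\}\subset\{|\ell|\le1\}$.

\step{Step 3: Thickening.}
If a marked $\ell_k$ is constant along $e$, put $\beta_k=\infty$. Otherwise rescale it to have derivative one along $e$, and put $\beta_k=\max_Q|\ell_k|$. Let $\beta$ be the minimum of $1/4$ and the $\nu$-th smallest $\beta_k$, with $\beta=1/4$ if $M'<\nu$. We claim that
\begin{equation}\label{eq:thick}
\big|\{y\in P:|g(y)|\ge c_02^{-M}|g(x)|\}\big|\ge c\beta A .
\end{equation}

We may assume $\beta>0$. Let $\tau=c_1\beta$ for a small $c_1=c_1(d,M)$, and consider the segment $z+[-\tau,\tau]e$. It lies in $P$ whenever $y_{k_0}\in(1-M\tau)Q+M\tau y_0$, and this fails with probability at most $dM\tau$.

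Now let $\beta\le\beta_k<\infty$. The quantity $\ell_k(z)$ is an affine function of the point $(y_i)_{i\in S}$, which is uniform on a convex set of dimension at most $dM$. Its values include $\ell_k(x)+(\ell_k(y)-\ell_k(x))/M$ for all $y\in Q$, so its largest absolute value is at least $\beta/(2M)$. By (K3), $\ell_k$ vanishes on the segment with probability at most $8dM^2c_1$.

Fewer than $\nu$ marked indices have $\beta_k<\beta$. So for small $c_1$, with probability at least $2^{-M-1}$, the event in \eqref{eq:big} occurs and the hypothesis applies to the segment. Fix the $y_i$ with $i\ne k_0$ so that this probability bound persists. Then $z$ is uniform on a translate of $Q/M$, and Fubini's theorem gives \eqref{eq:thick}. If $\beta=1/4$, then \eqref{eq:U} gives $|E_x|\ge cv_P(x)$.

\step{Step 4: Coinciding hyperplanes.}
If $\beta<1/4$, there is a set $T$ of $\nu$ marked indices with $\beta_k\le\beta$. For $k\in T$, the function $\ell_k-\ell$ is constant along $e$ and bounded by $\beta$ on $Q$. By \eqref{eq:proj},
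\[
|\ell_k-\ell|\le\beta(1+2|\ell|)\le\beta+|\ell|/2\quad\text{on }P .
\]
Consequently $V_k(y)\le U(3|\ell(y)|+4\beta)$ for all $y$, and $V_k(y)\ge U(|\ell(y)|/6)$ when $|\ell(y)|\ge8\beta$. By \eqref{eq:U},
\begin{equation}\label{eq:rho}
\max_{k\in T}V_k(x)\le56^d\beta A,\qquad
\rho_T:=\max_{k,k'\in T}\ \sup_P\,(V_{k'}-24^dV_k)_+\le56^d\beta A .
\end{equation}
The first bound and \eqref{eq:thick} prove statement a.

The number $\rho_T$ is defined for every $\nu$-set of marked indices and does not depend on $x$. List these sets in increasing order of $\rho_T$, and keep each one that is disjoint from those already kept. Let $\mathcal R$ contain one index from each kept set. Our set $T$ shares an index $k$ with a kept set $T'$ satisfying $\rho_{T'}\le\rho_T$. For $k'\in\mathcal R\cap T'$ we obtain $V_{k'}(x)\le24^dV_k(x)+\rho_T\le C\beta A$. This proves statement b. \qed

\section{Proof of Proposition \ref{prop:iso} (Isolation of Sample Points)}

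Put $r=H_{L-1}$. Let $h=h_\theta$ be a ReLU network on $\R^d$ with hidden widths $H_1,\dots,H_{L-1}$ and one affine output. Call a zero of $h$ \emph{regular} if no preactivation vanishes there and $\nabla_xh\ne0$.

\medskip\noindent\emph{Claim.} For some $\theta$, the vectors $\nabla_\theta h(x)$ at regular zeros $x$ span a space of dimension at least $D+r$. Their components in the output layer span a space of dimension at least $r$.

\medskip For $L=1$, take $h(x)=x_1$. Steps 1--3 treat $L\ge2$. Recovering weights from crossings of activation boundaries is an idea of \citet{RK} and \citet{GLR}. They observe the whole function, whereas we may use only its zero set.

\step{Step 1: Generic parameters.}
A \emph{pattern} $\alpha$ declares each hidden unit on or off. Freezing it gives affine functions $h_\alpha$ and $u_{k,\alpha}$ for the output and the preactivations, with coefficients polynomial in $\theta$. If $\alpha'$ is obtained from $\alpha$ by switching unit $i$ on, then
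\begin{equation}\label{eq:flip}
h_{\alpha'}-h_\alpha=G_{i,\alpha}\,u_{i,\alpha}.
\end{equation}
Here $G_{i,\alpha}$ sums the products of weights along active paths from $i$ to the output. An identity of the same form holds for $u_k$ when $k$ is in a later layer than $i$. If the layers are consecutive, its coefficient is the weight $w_{ki}$.

Identify $\R^3$ with the span of the first three coordinates. Almost every $\theta$ has two properties.
\begin{enumerate}[label=(\roman*)]
\item $G_{i,\alpha}\ne0$ whenever $\alpha$ has an active unit in every layer.
\item For each $\alpha$, any subfamily of $h_\alpha,(u_{k,\alpha})_k$ with a common zero in $\R^3$ has linearly independent gradients on $\R^3$.
\end{enumerate}
In (i), $G_{i,\alpha}$ is a nonzero polynomial. For (ii), the gradients do not involve the biases. The constant terms depend on the subfamily's own biases through a triangular map with unit diagonal. So if the gradients are dependent, a common zero imposes a nontrivial affine equation on the biases.

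Call a pattern \emph{visible} if it occurs at a regular zero. A visible pattern has an active unit in every layer, because $h_\alpha$ is not constant. By (ii), at most two preactivations vanish at a zero $x\in\R^3$ of $h$, and exactly two vanish at only finitely many such $x$. Moreover, every pattern that agrees with the nonzero signs at $x$ is visible. Indeed, by (ii) we can move slightly inside $\{h_\alpha=0\}$ and give the vanishing $u_{k,\alpha}$ any prescribed signs.

\step{Step 2: Paths in the zero set.}
We first choose a special parameter. In each layer let six units have preactivations $\pm\ell_1,\pm\ell_2,\pm\ell_3$, where the $\ell_a$ are affine coordinates on $\R^3$ that depend on the layer. Call the units $\pm\ell_a$ partners. Since $\ell=\ell_+-(-\ell)_+$, the preactivations of the next layer, or the output, can be any affine functions on $\R^3$. Choose them so that $h=x_3$ and the preactivations vanish on lines of the plane $x_3=0$, no two of which are parallel except for partners.

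For a unit $k$, take affine coordinates $(t,p,q)$ on $\R^3$ with $p=h$ and $q=u_k$. For large $R$, every other preactivation, except that of a partner of $k$, has opposite strict signs on the two ends of the box $[-R,R]\times[-1,1]^2$.

Now take $\theta$ satisfying (i) and (ii), so close to the special parameter that for every $k$ these signs persist and $|h-p|,|u_k-q|\le1$ on the box. Apply (K5) to $(p,q)\mapsto(p-h,q-u_k)$. The set $\{h=u_k=0\}$ connects the two ends of the box. Being semialgebraic, it contains an arc $\Gamma_k$ joining them. Along $\Gamma_k$ the other units switch one at a time, at finitely many points. Every unit other than $k$ and its partner switches at least once.

\step{Step 3: Rigidity.}
Let $\dot\theta$ be orthogonal to $\nabla_\theta h(x)$ at every regular zero, and let dots denote derivatives in this direction. For visible $\alpha$, the function $\dot h_\alpha$ vanishes on an open piece of the hyperplane $\{h_\alpha=0\}$. Hence $\dot h_\alpha=\lambda_\alpha h_\alpha$ for a scalar $\lambda_\alpha$. If both patterns in \eqref{eq:flip} are visible, differentiation gives
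\begin{equation}\label{eq:mod}
(\lambda_{\alpha'}-\lambda_\alpha)\,h_\alpha\equiv G_{i,\alpha}\,\dot u_{i,\alpha}\pmod{\R u_{i,\alpha}} .
\end{equation}

Consider a zero in $\R^3$ at which units $i,i'$ vanish, with $i$ in a layer no later than $i'$. The function $u_i$ is the same in the four adjacent patterns. Let $\alpha_0,\alpha_1$ be the two in which $i$ is off. By \eqref{eq:flip}, (i) and (ii), the functions $h_{\alpha_0},h_{\alpha_1}$ are independent modulo $u_i$. By \eqref{eq:mod}, $\dot u_i$ is a multiple of each of them modulo $u_i$, so both multiples vanish. Thus \emph{on these four patterns, $\lambda$ does not depend on the state of $i$.}

Follow the change in $\lambda$ caused by switching $k$ on, as we move along $\Gamma_k$. By the preceding paragraph, this change is preserved when a unit of an earlier layer switches. It is zero on both sides of a point where a unit of the same or a later layer switches. Such a point exists, so the change is zero throughout. Now \eqref{eq:mod} gives
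\[
\dot u_{k,\alpha}=\mu_\alpha u_{k,\alpha}\quad\text{for every pattern $\alpha$ along }\Gamma_k .
\]

Each hidden unit has a scaling direction, which multiplies its incoming parameters and divides its outgoing weights by the same factor. We show, layer by layer, that subtracting such directions makes $\dot\theta$ vanish on all hidden layers. Suppose this has been done for the layers before that of $k$.

When a unit of the same or a later layer switches, $u_{k,\alpha}$ and hence $\mu_\alpha$ are unchanged. When an earlier unit $i$ switches, both $u_{k,\alpha}$ and $\dot u_{k,\alpha}$ change by multiples of $u_{i,\alpha}$, because $\dot u_{i,\alpha}=0$. By (ii), $\mu_\alpha$ is again unchanged. So $\mu_\alpha$ is constant, and subtracting a multiple of the scaling direction of $k$ makes it zero. At a switch of a unit $i$ in the preceding layer we then get $\dot w_{ki}u_{i,\alpha}=0$. All such $i$ switch, so all $\dot w_{ki}$ vanish, and then so does the derivative of the bias. In the first layer, $\dot u_k=0$ gives this directly.

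Finally, suppose that $\dot\theta$ is supported on the output layer. Take a unit $k$ without a partner in the last hidden layer of $h$. By \eqref{eq:mod}, $\lambda_\alpha$ is constant over all patterns along $\Gamma_k$, with either state of $k$. Subtract this multiple of the output parameters, so that $\dot h_\alpha=0$. Every unit of that layer switches among these patterns, so \eqref{eq:flip} shows that the output weights, and then the output bias, have derivative zero.

The orthogonal complement of the gradients is therefore spanned by one direction for each hidden unit and one for the output. Subtracting these from the number of parameters leaves $D+r$. The last paragraph also gives the statement about the output layer. This proves the claim.

\step{Step 4: Isolation.}
Let $m=\lfloor H_L/3\rfloor$, which we may assume positive. Give the network $m$ outputs $h^a=h+\epsilon_a$, each with its own output parameters, where $\epsilon_1=0$ and the $\epsilon_a$ are small and distinct. Choose $D+r$ regular zeros of $h^1$ with independent gradients. For each $a\ge2$, choose $r$ regular zeros of $h^a$ whose gradients in the output parameters are independent. These exist by the claim and continuity.

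We obtain $\kappa=D+mr$ distinct points $x_i$, each a zero of exactly one output $h^{a(i)}$. Their gradients in the full parameter are independent, by block triangularity. Rescale the input so that all these points are interior to $\X$.

The implicit function theorem gives disjoint balls $B_i\ni x_i$ and a smooth choice of parameter for each $(x_i')\in\prod_iB_i$, such that $h^a(x_i')=0$ exactly when $a=a(i)$. If the balls and the $\epsilon_a$ are small, no $h^a_\alpha$ is identically zero, so the zero sets have measure zero. By independence of the $X_i$, almost surely, for every choice of sample points $x_i'$, no other sample point lies on these zero sets.

Let $\chi(t)=(t+1)_+-2t_++(t-1)_+$. For small $\eta$, the function $\varphi=\sum_a\chi(h^a/\eta)$ belongs to $\F(\bH)$ and has the required sample values. Also $\int\varphi^2\to0$ as $\eta\to0$. For $\mathcal S(H)$, use the case $L=1$ with $m=\lfloor H/2\rfloor$, and take $\chi$ proportional to $\psi(t+1)-\psi(t-1)$ with $\chi(0)=1$. \qed

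\section{Proof of Theorem \ref{thm:relu}}

Part c follows from parts a and b.

\subsection{Lower Bound}

Apply Proposition~\ref{prop:iso} to $\bH-\bH^\star$, and let $t^2=2\log n-2\log\log n$. With probability tending to one, each ball contains at least $cn$ sample points. Since $n\,\mathbb P(\varepsilon_1\ge t)\to\infty$, with probability tending to one each ball contains a point with $\varepsilon_i\ge t$. Let $\varphi$ isolate these points. Placing two networks in parallel shows that $f_\star+t\varphi\in\F(\bH)$. By \eqref{eq:gain}, its gain is at least $\kappa(\bH-\bH^\star)t^2$.

\subsection{Upper Bound}

We construct $n^{\bar\kappa}(\log n)^C$ envelopes for use in Lemma~\ref{lem:env}. Put $r=H_{L-1}$ and $\omega(t)=1/(1+nt)$, and work on the event of Lemma~\ref{lem:sample}.

\step{Step 1: Discretizing the inner layers.}
By positive homogeneity, the incoming parameters of each hidden unit may be taken to form a unit vector. The parameter $\theta$ of the first $L-1$ layers then ranges over a product of spheres, of total dimension $D$. Each unit of the last layer has a parameter $w$ in the sphere $S^r$.

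To \emph{normalize} an affine function, divide it by the length of its gradient if it is nonconstant and vanishes somewhere on $\X$. Otherwise replace it by $x_1-1$. Let $\pi(\theta)$ list the normalized preactivations of the first $L-1$ layers, over all their patterns. Let $\xi(\theta,w)$ list the normalized preactivations of a last-layer unit over the same patterns. Both maps are bounded and semialgebraic. The set $\Xi_\theta=\{\xi(\theta,w):w\in S^r\}$ has dimension at most $r$.

Apply (K4) to $\{(\theta,\xi):\xi\in\Xi_\theta\}$. This set is covered by finitely many Lipschitz charts
\[
(y,z)\mapsto(\vartheta_\gamma(y),\zeta_\gamma(y,z)),
\]
where $\vartheta_\gamma$ and $\zeta_\gamma(y,\cdot)$ are injective. In particular, $z$ ranges over a cube of dimension at most $r$. Let $y_\gamma(\theta)=\vartheta_\gamma^{-1}(\theta)$ where this is defined. Then $\Xi_\theta$ is the union of the images of the maps $\zeta_\gamma(y_\gamma(\theta),\cdot)$.

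Group the values of $\theta$ by which $y_\gamma(\theta)$ are defined, and by the grid cube of side $1/n$ that contains $(\pi(\theta),(y_\gamma(\theta))_\gamma)$. By (K4) there are at most $Cn^D$ groups. Fix a group and a member $\theta^0$. Taking $z$ in a grid gives a set $\Xi^0\subset\Xi_{\theta^0}$ of at most $Cn^r$ lists. For every $\theta$ in the group, $\pi(\theta)$ is within $C/n$ of $\pi(\theta^0)$, and each list in $\Xi_\theta$ is within $C/n$ of a list in $\Xi^0$.

\step{Step 2: A pointwise bound.}
Let $f$ have its inner parameter $\theta$ in this group. Put $g=f-f_\star$ and $u=g/\|g\|\in\R^n$. Cut $\X$ by the hyperplanes in $\pi(\theta)$ and by those of all units and patterns of $f_\star$. The number of hyperplanes is bounded. On each cell $P$, the function $g$ is an affine function plus at most $H_L$ terms $c_k(\ell_k)_+$, where $\ell_k$ is an entry of $\xi(\theta,w_k)$.

Mark these terms. Lemma~\ref{lem:relu}, Proposition~\ref{prop:spread}a and Lemma~\ref{lem:sample}a give, for $X_i$ interior to $P$,
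\begin{equation}\label{eq:point}
u_i^2\le C\log n\,\Big[\omega(v_P(X_i))+\sum_{|T|=3}\ \min_{k\in T}\omega(V_{P,\ell_k}(X_i))\Big].
\end{equation}

Let $P^0(x)$ be the cell containing $x$ when $\theta$ is replaced by $\theta^0$, with a fixed rule for ties. Let $B^0$ be the set of points within $C/n$ of the corresponding hyperplanes. If $x\in P\setminus B^0$, then $|P\triangle P^0(x)|\le C/n$. Replacing $P$ by $P^0(x)$, and moving the normalized function $\ell_k$ by $C/n$, changes the volumes in \eqref{eq:point} by at most $C/n$. This changes each value of $\omega$ by a bounded factor. For $\xi\in\Xi^0$ define vectors in $\R^n$ by
\[
b(i)=\omega\big(v_{P^0(X_i)}(X_i)\big)+1\{X_i\in B^0\},\qquad
a_\xi(i)=\max_{\ell\in\xi}\ \omega\big(V_{P^0(X_i),\ell}(X_i)\big).
\]
We conclude that for some $\xi_1,\dots,\xi_{H_L}\in\Xi^0$ and all $i$,
\begin{equation}\label{eq:three}
u_i^2\le C\log n\,\Big[b(i)+\sum_{|T|=3}\ \min_{k\in T}a_{\xi_k}(i)\Big].
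\end{equation}

\step{Step 3: Counting envelopes.}
By Lemma~\ref{lem:sample}b, the vectors $b$ and $a_\xi$ have $\ell_1$ norm at most $C\log^dn$. By (K1), the family $\{a_\xi\}$ has bounded pseudo-dimension. Lemma~\ref{lem:three}, with $\delta=(\log n)^{-6}$, covers the sums over $T$ in \eqref{eq:three} by $n^{rH_L/3}(\log n)^C$ balls of radius $\delta$ in $\ell_1$.

Substitute the centers of these balls into \eqref{eq:three}, and let the group vary. This gives $n^{D+rH_L/3}(\log n)^C$ envelopes, each of mass at most $C\log^{d+1}n$. The approximation error is at most $C\delta\log n\le(\log n)^{-4}$. Lemma~\ref{lem:env} proves part a. No constant in the argument depends on the weights of $f_\star$.

\step{Step 4: One hidden layer.}
If $L=1$ and $f_\star$ is constant, take $P=\X$ and use Proposition~\ref{prop:spread}b. It gives
\begin{equation}\label{eq:shallow}
u_i^2\le C\log n\,\Big[\omega(v_\X(X_i))+\sum_{k\in\mathcal R}\omega(V_{\X,\ell_k}(X_i))\Big]
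\end{equation}
with $|\mathcal R|\le\lfloor H_1/3\rfloor$. At the cost of a constant factor, each normalized $\ell_k$ may be moved to a $1/n$-net with $Cn^d$ elements. This leaves $Cn^{\kappa}$ envelopes, and Lemma~\ref{lem:env} applies. \qed

\section{Proof of Theorem \ref{thm:sig}}

Constants may now depend on $f_\star$. For the lower bound, use $H_\star$ units for $f_\star$ and apply Proposition~\ref{prop:iso} to the other $H-H_\star$, as in the proof of Theorem~\ref{thm:relu}.

For the upper bound, Lemma~\ref{lem:env} with the single envelope $(1,\dots,1)$ gives $Z_n^2\le C\log n$ with probability tending to one. By \eqref{eq:gain}, only functions $g=f-f_\star$ with $\|g\|^2\le4C\log n$ can have positive gain. Let $\eta$ and $B$ be as in Lemma~\ref{lem:used}, with $B$ at least the length of every gradient $\nabla\ell_k$ in $f_\star$. By Lemma~\ref{lem:sample}a, all these functions satisfy $|\{|g|\ge\eta\}|\le\eta$ for large $n$. Hence at most $H-H_\star$ units of $g$ have $|\nabla\ell_k|>B$.

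Mark those among them whose hyperplane meets $\X$. Lemma~\ref{lem:sig}, with $B\sqrt d$ in place of $B$, verifies the hypothesis of Proposition~\ref{prop:spread} for $\nu=2$. So \eqref{eq:shallow} holds with $|\mathcal R|\le\lfloor(H-H_\star)/2\rfloor$. After discretization there are $Cn^{d\lfloor(H-H_\star)/2\rfloor}$ envelopes. Lemma~\ref{lem:env} and \eqref{eq:gain} complete the proof. \qed

\section{Proofs of Theorems \ref{thm:test} and \ref{thm:power} and Corollary \ref{cor:bic}}

\step{Theorem \ref{thm:test}.}
Under $\mathbb H_0$ we have $T_j=\Lambda_n(\F)-\Lambda_n(\F_{-j})$. The class $\F_{-j}$ is the same architecture on $d-1$ inputs, whose marginal law satisfies Assumption~\ref{as}. Setting $x_j=0$ shows that $H_\star$ is the same in both classes. Apply Theorem~\ref{thm:relu}c or Theorem~\ref{thm:sig} to each term and subtract.

\step{Theorem \ref{thm:power}.}
By Theorem~\ref{thm:relu}a, $Z_n^2\le c_n$ outside an event of probability $O(1/\log n)$. Under the null this gives $T_j\le\Lambda_n\le c_n$. Under the separation condition, \eqref{eq:gain} gives $T_j\ge(6-2\sqrt6)c_n>c_n$. This proves part a.

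In part b, the type I error vanishes by Theorem~\ref{thm:relu}a. Under an alternative, the statistic is at least $\|f_\star\|^2+2\langle\varepsilon,f_\star\rangle$, which is normal with mean $\|f_\star\|^2$ and variance $4\|f_\star\|^2$. This settles $\gamma>1$.

For $\gamma<1$, choose one sample point uniformly and independently in each ball of Proposition~\ref{prop:iso}. Take $f_\star=\mu\varphi$ with $\mu^2=2\gamma\log n$. The likelihood ratio of this mixture is a product of $\kappa$ factors. Each is an average of at least $cn$ terms $e^{\mu Y_i-\mu^2/2}$. Truncate the terms at $Y_i\le t=\sqrt{2\log n}$, and let $\Phi$ be the normal distribution function. Under the null, the truncated average has mean $\Phi(t-\mu)\to1$ and variance at most
\[
Cn^{-1}e^{\mu^2}\Phi(t-2\mu)\le C\max\{n^{-1/2},e^{-(t-\mu)^2}\}\to0 .
\]
The discarded part has vanishing mean. So the likelihood ratio tends to one in probability, and the total variation distance tends to zero.

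\step{Corollary \ref{cor:bic}.}
For $H>H_\star$, the gain over $\mathcal S(H_\star)$ is at most $d(H-H_\star)\log n+O_P(\log\log n)$, while the extra penalty is $(d+2)(H-H_\star)\log n$. For $H<H_\star$, Lemmas~\ref{lem:used} and~\ref{lem:sample}a give $\|f-f_\star\|^2\ge cn$ for all $f\in\mathcal S(H)$. Since $Z_n^2=O_P(\log n)$, the loss in \eqref{eq:gain} is of order $n$. This proves part a. For part b, the constant model has $\Lambda_n=O_P(1)$, and
\[
2\kappa-(W-1)=H\big[(L-\tfrac73)H+d-L-1\big]\ge H(8L-19)>0.\qquad\qed
\]

\section{Supporting Lemmas}

\subsection{Envelopes and Counting}

The first lemma uses the total sensitivity method of \citet{LS}.

\begin{lemma}[Envelopes]\label{lem:env}
Let $\mathcal U$ be a set of unit vectors in $\R^n$ with pseudo-dimension at most $V$. Suppose there are $N\le n^{V}$ nonnegative vectors $s$, with $\|s\|_1\le S$ and $1\le S\le n$, such that each $u\in\mathcal U$ satisfies $\sum_i(u_i^2-s_i)_+\le(\log n)^{-4}$ for one of them. Then, with probability at least $1-C/\log n$,
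\[
\sup_{u\in\mathcal U}\langle\varepsilon,u\rangle^2\le2\log N+C\log(S\log n),\qquad C=C(V).
\]
\end{lemma}

\begin{proof}
Let $\delta=(\log n)^{-2}$. Clipping each $u_i$ to $[-\sqrt{s_i},\sqrt{s_i}]$ moves $u$ by at most $\delta$. After division by $\sqrt{s_i}$, the clipped vectors are bounded by one and have pseudo-dimension at most $V$. Apply (K1) with probabilities proportional to $s_i$. This gives a $4\delta$-net in $\mathcal U$ of size $N'\le N(CS/\delta)^{2V}$. By a union bound, $\langle\varepsilon,u\rangle^2\le2\log(N'\log n)$ on the net, except with probability $2/\log n$.

With equal probabilities, (K1) bounds the covering number of $\mathcal U$ at radius $t$ by $(Cn/t)^{2V}$. Dudley's entropy bound then gives
\[
\E\sup_{\|u-u'\|\le4\delta}\langle\varepsilon,u-u'\rangle\le C\delta\sqrt{\log n}.
\]
So this supremum is at most $(\log n)^{-1/2}$, except with probability $C/\log n$. It adds only a constant to the squared maximum.
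\end{proof}

\begin{lemma}[From Volumes to Samples]\label{lem:sample}
Let $\omega(t)=1/(1+nt)$. With probability at least $1-1/n$, the following hold.
\begin{enumerate}[label=\alph*.]
\item For every difference $g$ of two networks in the class and every $t>0$,
\[
\|g\|^2\ge t^2\big(cn\,|\{|g|\ge t\}|-C\log n\big).
\]
In particular, if $|\{|g|\ge c|g(X_i)|\}|\ge cm$, then $g(X_i)^2\le C\log n\;\omega(m)\|g\|^2$.
\item For every polytope $P\subset\X$ with a bounded number of facets and every $\ell$,
\[
\sum_{X_i\in P}\big[\omega(v_P(X_i))+\omega(V_{P,\ell}(X_i))\big]\le C\log^dn .
\]
Every slab of width $O(1/n)$ contains $O(\log n)$ sample points.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the relative deviation bound in (K1) to slabs and to the level sets of $|g|$, $v_P$ and $V_{P,\ell}$. This gives the statement about slabs and the first inequality in part a. The second follows from the first when $nm\ge C\log n$, and from $g(X_i)^2\le\|g\|^2$ otherwise.

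For part b, the definition gives $|\{V_{P,\ell}\le t\}|\le t$. We also have $|\{v_P\le t\}|\le Ct\log^{d-1}n$ for $t\ge1/n$, as in \citet{BL}. To see this, divide $P$ into a bounded number of simplices $\Delta$. Let $\lambda_1,\dots,\lambda_d$ be the $d$ smallest barycentric coordinates of $x\in\Delta$. The parallelepiped on which each of these varies by at most $\lambda_a/d$ is centered at $x$ and lies in $\Delta$. Hence $v_P(x)\ge c|\Delta|\lambda_1\cdots\lambda_d$, and integration gives the bound. Summing the sample counts over the levels $t=2^k/n$ proves part b.
\end{proof}

\begin{lemma}[Threefold Overlaps]\label{lem:three}
Let $\mathcal A\subset[0,1]^n$ have at most $n^V$ elements and pseudo-dimension at most $V$. Suppose $\|a\|_1\le S$ on $\mathcal A$, with $S\ge1$. For $0<\delta\le1$, the set
\[
\Big\{\sum_{|T|=3}\ \min_{k\in T}a_k:\ a_1,\dots,a_H\in\mathcal A\Big\}
\]
contains a $\delta$-net in $\ell_1$ of size at most $|\mathcal A|^{H/3}(S\delta^{-1}\log n)^{C}$, where $C=C(V,H)$.
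\end{lemma}

\begin{proof}
Let $\Pi$ be a Poisson process of rate $\lambda=C\delta^{-1}\log n$ on $\{1,\dots,n\}\times[0,1]$. Define the trace $\Pi(a)=\{(i,t)\in\Pi:t<a(i)\}$. Two vectors have equal traces with probability $e^{-\lambda\|a-a'\|_1}$. By a union bound, we can fix $\Pi$ with two properties. Any two minima of three elements of $\mathcal A$ with equal traces are within $\delta/H^3$, and $|\Pi(a)|\le3\lambda S$ for all $a\in\mathcal A$.

It suffices to count the records $(\Pi_T)_{|T|=3}$, where $\Pi_T=\bigcap_{k\in T}\Pi(a_k)$. For a fixed $k$, the coordinates with $T\ni k$ are determined by $a_k$ and the sets $\Pi(a_k)\cap\Pi(a_{k'})$. By Sauer's lemma they take at most $|\mathcal A|(3\lambda S+1)^{VH}$ joint values. Each coordinate $T$ occurs for three values of $k$. By (K2), the number of records is at most $\big(|\mathcal A|(3\lambda S+1)^{VH}\big)^{H/3}$.
\end{proof}

\subsection{Networks on a Segment}

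\begin{lemma}[Two Kinks]\label{lem:relu}
If $g$ is continuous and piecewise affine on $[-1,1]$ with at most two kinks, then $|g|\ge|g(0)|/2$ on a set of length at least $1/6$.
\end{lemma}

\begin{proof}
Assume $g(0)=1$. An affine function that is at least one at an endpoint of an interval has absolute value at least $1/2$ on a third of that interval. This settles the case where one side of $0$ has no kink. Otherwise there is one kink on each side. Move from $0$ in a direction in which $g$ does not decrease. Either $g\ge1$ for a length $1/2$, or we reach an outer piece of length at least $1/2$ that starts at a value at least one.
\end{proof}

In the remaining lemmas, a \emph{sigmoid sum} is $g(t)=c_0+\sum_{k=1}^Mc_k\psi(a_kt+b_k)$ with $M$ fixed. The center of a unit is $-b_k/a_k$. The poles of $\psi$ form the set $\mathcal P=i\pi(2\mathbb Z+1)$, and each has residue one. The use of these poles to identify units goes back to \citet{Fef}.

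After clearing denominators, $g'$ is a sum of at most $3^M$ real exponentials. By Rolle's theorem, $g$ therefore has at most $3^M$ intervals of monotonicity. Passing to a subsequence along which their endpoints converge gives the following fact.
\begin{itemize}
\item[(M)] If sigmoid sums tend to zero in measure on a bounded interval, a subsequence tends to zero locally uniformly outside a finite set.
\end{itemize}

\begin{lemma}[Bounded Slopes]\label{lem:doub}
Given $B,\eta>0$, there are $C,N$ with the following property. Let $t\in\R$, $0<r\le\rho$, $\rho\max_k|a_k|\le B$ and $|z-t|\le\rho$. If every $a_kz+b_k$ is at distance at least $\eta$ from $\mathcal P$, then
\[
|g(z)|\le C(\rho/r)^N\sup_{[t-r,t+r]}|g| .
\]
\end{lemma}

\begin{proof}
We may take $t=0$, $\rho=1$ and $|c_k|\le1$. Put $\beta_k=\psi(b_k)\in[0,1]$ and $q_k(z)=1-\beta_k+\beta_ke^{a_kz}$, so that $\psi(a_kz+b_k)=\beta_ke^{a_kz}/q_k(z)$. The function $F=g\prod_kq_k$ is entire in $z$ and in the parameters $(a,\beta,c)$, which range over a compact set.

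Take $N$ from (K6), and let $\mu$ be the largest modulus of the Taylor coefficients of $F$ up to order $N$. Then $|F|\le C\mu$ on the unit disc. On $[-r,r]$, the Taylor polynomial of degree $N$ has supremum at least $cr^N\mu$, and the remainder is at most $Cr^{N+1}\mu$. So $\sup_{[-r,r]}|F|\ge cr^N\mu$ for small $r$, and hence, with a smaller $c$, for all $r\le1$. Finally, $|q_k|\le e^B$ on the disc, and $|q_k(z)|\ge c(B,\eta)$ at the stated points.
\end{proof}

Consider a sequence $g_m$ of sigmoid sums. After passing to a subsequence, each unit is \emph{slow}, with bounded slope, or \emph{fast}, with $|a_k|\to\infty$. We may also assume that the centers of the fast units, and the ratios of their slopes, converge in $[-\infty,\infty]$.

\begin{lemma}[Separation of Scales]\label{lem:sep}
Let $I$ be a bounded open interval such that the center of each fast unit stays on one fixed side of $I$. Using $\psi(t)=1-\psi(-t)$, write each fast unit so that $a_kt+b_k<0$ on $I$. Split $g_m=g_m^0+g_m^++g_m^-$, where $g_m^\pm$ collects the fast units with $\pm a_k>0$. Suppose $g_m\to0$ locally uniformly on $I$. Then for each $t\in I$, we have $g_m^+\to0$ uniformly on $(-\infty,t]$ and $g_m^-\to0$ uniformly on $[t,\infty)$. Also $g_m^0\to0$ locally uniformly on $\R$.
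\end{lemma}

\begin{proof}
We use induction on the number of fast units. If there are none, apply Lemma~\ref{lem:doub}. Otherwise let $A_m=\max_k|a_k|$. Call a unit leading if $|a_k|/A_m$ has a positive limit, and let $\alpha>0$ be an eventual lower bound for these ratios.

Fix $t\in I$ and use the variable $z$ given by $t+z/A_m$. Let $P_m^\pm(z)$ be the sums of the leading units with $\pm a_k>0$, and let $R_m(z)$ be the rest of $g_m$. Let $e_m$ be the largest of their three supremum norms on $[-1,1]$. On any fixed disc, the arguments of the fast units have real part tending to $-\infty$, and those of the slow units have imaginary part tending to zero. So Lemma~\ref{lem:doub} bounds all three functions there by a constant times $e_m$. The slopes in $R_m$ tend to zero, so the same lemma with $B=\eta=1$ gives
\begin{equation}\label{eq:R}
|R_m(z)|\le C(1+|z|)^Ne_m\quad\text{for each $z$ and all large $m$.}
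\end{equation}

The function $y\mapsto P_m^+(iy)$ is a sum of at most $M$ periodic functions with periods in $[2\pi,2\pi/\alpha]$. It is annihilated by the product of the corresponding difference operators. Summing these differences one at a time gives
\[
|P_m^+(iy)|\le C(1+|y|)^M\sup_{|y'|\le2\pi M/\alpha}|P_m^+(iy')|\le C'(1+|y|)^Me_m .
\]
For each $m$, the function $P_m^+(z)e^{-\alpha z}(1-z)^{-M}$ is bounded and holomorphic on the left half-plane. By the maximum principle,
\begin{equation}\label{eq:PL}
|P_m^+(z)|\le C|1-z|^Me^{\alpha\operatorname{Re}z}\,e_m\qquad(\operatorname{Re}z\le0).
\end{equation}
The reflected bound holds for $P_m^-$.

Suppose $e_m$ stays away from zero along a subsequence. Divide by $e_m$ and extract entire limits $P^+,P^-,R$. They are not all zero, and their sum is zero. The function $P^+$ has polynomial growth on the left half-plane by \eqref{eq:PL}. It also has polynomial growth on the right, where it equals $-P^--R$ and \eqref{eq:R} applies. So $P^+$ is a polynomial that tends to zero at $-\infty$, which forces $P^+=0$. Likewise $P^-=0$, and then $R=0$. This is a contradiction.

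Thus $e_m\to0$. By \eqref{eq:PL} and its reflection, the two leading sums have the asserted limits for every $t\in I$. Subtract them and apply the induction hypothesis.
\end{proof}

\begin{lemma}[One Steep Sigmoid]\label{lem:sig}
Given $M$ and $B$, there is $c>0$ with the following property. If at most one unit of a sigmoid sum $g$ has both $|a_k|>B$ and its center in $[-1,1]$, then $|g|\ge c|g(0)|$ on a subset of $[-1,1]$ of length at least $c$.
\end{lemma}

\begin{proof}
Otherwise there are such sums with $g_m(0)=1$ and $g_m\to0$ in measure. Pass to a subsequence as above and as in (M). At most one fast unit has a center converging to a point $t_0\in(-1,1)$. Write it as $c_m\psi(a_mt+b_m)$ with $a_m>0$. If there is none, put $c_m=0$ and $t_0=0$. Orient the other fast units to have negative argument at $0$. Denote their sums, according to the sign of the slope, by $g_m^\pm$, and the slow part by $g_m^0$.

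By (M), choose $-1<t_-<\min(0,t_0)$ and $\max(0,t_0)<t_+<1$ such that $g_m\to0$ uniformly near both points. Apply Lemma~\ref{lem:sep} near $t_+$. There the exceptional unit is rewritten with negative slope, so we get $g_m^+\to0$ on $(-\infty,t_+]$. Applying the lemma near $t_-$ gives $g_m^-\to0$ on $[t_-,\infty)$ and $g_m^0\to0$ locally uniformly.

Evaluating $g_m$ at $t_+$ now gives $c_m\to0$. Hence $g_m(0)\to0$, a contradiction.
\end{proof}

\begin{lemma}[Units Used by the Signal]\label{lem:used}
Let $f_\star$ have minimal sigmoid width $H_\star$, and fix any $H\ge0$. There are $\eta,B>0$ such that every $f\in\mathcal S(H)$ with $|\{|f-f_\star|\ge\eta\}|\le\eta$ has at least $H_\star$ units with $|\nabla\ell_k|\le B$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence $f_m\to f_\star$ almost everywhere in which fewer than $H_\star$ units have bounded gradients. We may assume that the other gradients diverge with converging directions. In a minimal representation of $f_\star$, the coefficients are nonzero, and the affine functions are nonconstant and distinct up to sign. Restrict to a line through the interior of $\X$ that preserves these properties, the divergence of the slopes, and the convergence almost everywhere. Almost every such line does so.

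By (M) and Lemma~\ref{lem:sep}, the slow part of $f_m-f_\star$ tends to zero locally uniformly along a subsequence. Along a further subsequence, the parameters of each slow unit converge in $\R\times[-\infty,\infty]$. Its poles then either leave every compact set or converge to a progression $\mathcal P_k=\{z:a_kz+b_k\in\mathcal P\}$. Let $\mathcal P_k^\star$ be the progressions of the true units.

By Lemma~\ref{lem:doub}, the slow part tends to zero locally uniformly off these progressions. Integrating around small circles gives
\[
\sum_k\frac{c_{k,m}}{a_{k,m}}\,1_{\mathcal P_k}(z)\longrightarrow\sum_{k=1}^{H_\star}\frac{c_k^\star}{a_k^\star}\,1_{\mathcal P_k^\star}(z)\qquad(z\in\mathbb C).
\]
So the right side lies in the span of the functions $1_{\mathcal P_k}$.

Indicators of distinct progressions are linearly independent. Indeed, among finitely many on one vertical line, the one with the largest $|a|$ has a point closer to the real axis than any point of the others. Hence each of the $H_\star$ distinct progressions $\mathcal P_k^\star$ occurs among the $\mathcal P_k$. This contradicts the number of slow units.
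\end{proof}

\section{Key Inequalities}\label{app:key}

\begin{description}
\item[(K1) VC classes.] A fixed semialgebraic family of functions, or a fixed sigmoid architecture, has finite pseudo-dimension \citep{AB,KM}. This covers scalar multiples of differences of networks. It also covers $v_P$ and $V_{P,\ell}$ for polytopes with a bounded number of facets, since polytope volume is a piecewise rational function of the defining inequalities.

A class bounded by one with pseudo-dimension $V$ has $L^2$ covering number at most $(C/t)^{2V}$ at radius $t\le1$, under any probability measure \citep[Theorem 2.6.7]{VW}.

For a fixed VC class of subsets of $\X$, the relative deviation inequalities \citep{AB} and Assumption~\ref{as} give, with probability at least $1-1/n$ and for all sets $B$ in the class,
\[
cn|B|-C\log n\le\#\{i:X_i\in B\}\le Cn|B|+C\log n .
\]

\item[(K2) Shearer's inequality.] Let $\mathcal T$ be a finite set of tuples, and let $J_1,\dots,J_H$ be sets of coordinates that cover each coordinate at least three times. Then $|\mathcal T|^3\le\prod_k|\mathrm{proj}_{J_k}\mathcal T|$ \citep{CGFS}.

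\item[(K3) Remez inequality.] If $y$ is uniform on a compact convex set $Q$ of dimension $m$, and $a$ is affine and not identically zero on $Q$, then $\mathbb P(|a(y)|\le\gamma\max_Q|a|)\le4m\gamma$ for $0<\gamma<1$ \citep{BG}.

\item[(K4) Semialgebraic sets.] A bounded semialgebraic set of dimension at most $D$ meets $O(n^D)$ grid cubes of side $1/n$ \citep{YC}. A bounded semialgebraic subset of $\R^p$ is the union of the images of finitely many Lipschitz semialgebraic maps $\phi$ of the following form. The domain is a product of $p$ factors $(0,1)$ or $\{0\}$. The coordinate $\phi_i$ depends only on the first $i$ arguments and is strictly increasing in the $i$-th \citep{BN}.

\item[(K5) Continuation of fixed points.] Let $Q\subset\R^m$ be compact, convex and nonempty, and let $F:[-R,R]\times Q\to Q$ be continuous. Then $\{(t,y):F(t,y)=y\}$ has a connected subset that meets both $t=-R$ and $t=R$ \citep{Bro}.

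\item[(K6) Finite determinacy.] Let $F(z,\pi)=\sum_jF_j(\pi)z^j$ be entire on $\mathbb C\times\mathbb C^p$, and let $\pi$ range over a compact set. Then there are $N,C$ such that $|F_j(\pi)|\le C2^{-j}\max_{i\le N}|F_i(\pi)|$ for all $j$ and $\pi$. This is the Bautin ideal estimate; see \citet{FY}. It follows from finite generation of ideals of holomorphic germs and division with bounds \citep{Her}, Cauchy's estimates and compactness.
\end{description}

\section{Table of Notation}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$\F(\bH)$, $\mathcal S(H)$ & Deep ReLU and one-layer sigmoid classes\\
$\Lambda_n$ & Twice the log likelihood ratio against $f_\star$\\
$T_j$ & Likelihood ratio statistic for input $j$\\
$Z_n$ & Largest normalized correlation with the noise\\
$D$, $\kappa$, $\bar\kappa$ & Weight counts in \eqref{eq:kappa}\\
$v_P(x)$, $V_{P,\ell}(x)$ & Cap volume and slab volume at $x$\\
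$\omega(t)$ & $1/(1+nt)$\\
\hline
\end{tabular}
\end{center}

\end{document}
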